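# Learning Rates and Saturation of Coefficient Regularization under Arbitrarily Slow Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study kernel regression from a stationary sample with strongly mixing inputs and martingale difference noise of bounded conditional variance. Let $L_K^{-r}f_\rho\in L^2_{\rho_X}$, and let the effective dimension be $O(\mu^{-s})$. For $0<r\le\frac12$, coefficient regularization attains the rate $m^{-r/(2r+s)}$ of independent sampling outside a set of inputs of vanishing measure, however slowly the mixing coefficients tend to zero. For $\alpha_l\le l^{-t+o(1)}$ and all $r>0$, we determine the minimax exponent of the error in probability at an independent test point, in the worst case over Mercer kernels. For this criterion, dependence makes every algorithm saturate when $t<1$. Coefficient regularization has saturation index 2 exactly when $t\ge 3/(5+2s)$, and it improves on Tikhonov regularization for some $r$ exactly when $t>1/(3+2s)$. The main tool is a lower bound for the empirical covariance operator that involves a single $\alpha$ coefficient.

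**Keywords:** Coefficient Regularization. Strong Mixing Condition. Saturation. Integral Operator.

## 1. Introduction and Main Results

The optimal rates of regularized kernel regression are well understood for independent samples [2, 3]. For time series, two basic questions arise. How much does dependence slow learning down? And does a method that exploits high smoothness keep its advantage?

Let $X$ be a compact metric space and $K$ a Mercer kernel with $K(x,x)\le1$ and reproducing kernel Hilbert space $H_K$. Let $z_i=(x_i,y_i)$ be a strictly stationary sequence in $X\times\mathbb R$, with input marginal $\rho_X$ and regression function $f_\rho$. Write $L_K$ for the integral operator on $L^2_{\rho_X}$. On $H_K$ put
$$T=\int K_x\otimes K_x\,d\rho_X,\qquad \hat T=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},\qquad \mathcal N(\mu)=\operatorname{tr}\,T(T+\mu)^{-1}.$$

Coefficient regularization [4] returns $f_z=\sum_ic_iK_{x_i}$, where $c$ minimizes $\frac1m\sum_i(y_i-f_z(x_i))^2+\lambda m\sum_ic_i^2$. By the normal equations, this is the case $\kappa=2$, $\mu=\sqrt\lambda$ of
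$$f_z=\hat T^{\kappa-1}(\hat T^\kappa+\mu^\kappa)^{-1}\frac1m\sum_{i=1}^my_iK_{x_i},\qquad \kappa=1,2,\dots\tag{1.1}$$
The case $\kappa=1$ is Tikhonov regularization.

For $\sigma$-fields $\Pi,\Sigma$, let $\alpha(\Pi,\Sigma)=\sup_{A\in\Pi,B\in\Sigma}|P(A\cap B)-P(A)P(B)|$. The inputs are strongly mixing if
$$\alpha_l=\sup_k\alpha\big(\sigma(x_1,\dots,x_k),\sigma(x_{k+l},x_{k+l+1},\dots)\big)\to0 .$$

For bounded outputs and a sample with mixing coefficients $O(l^{-t})$, Luo and Chang [1] give the $L^2$ rate $m^{-\frac r2\min\{t,1\}}\log m$ when $r\le\frac12$. Their bound improves with $r$ up to $r=2$, which they interpret as an advantage over Tikhonov regularization. The bounds in [5, 6], and the a priori parameter choices in [7], also depend on the decay of $\alpha_l$.

The closest work is that of Ziemann and Tu [8]. For martingale difference noise they recover the rates of independent sampling from a lower isometry inequality, assuming hypercontractivity and a bound on a dependency matrix. Related results hold under $\beta$-mixing [9, 10]. The matrix Bernstein inequality of [11] requires geometric $\beta$-mixing and uses a coupling that strong mixing does not provide. Saturation of Tikhonov regularization for independent samples is proved in [12].

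We need no hypercontractivity, no $\beta$-mixing and no decay rate. We do discard a small set of inputs, so the full mean square bounds just cited are not special cases of ours. Our assumptions, for fixed $r>0$ and $0<s\le1$, are as follows.

- **(A1)** Given $z_1,\dots,z_{i-1},x_i$, the noise $\varepsilon_i=y_i-f_\rho(x_i)$ has mean zero and variance at most 1.
- **(A2)** $f_\rho=L_K^rg_\rho$ with $\|g_\rho\|_{\rho_X}\le1$.
- **(A3)** $\mathcal N(\mu)\le3\mu^{-s}$ for all $\mu>0$.

Condition (A1) covers nonparametric autoregression and conditionally independent labels. Condition (A3) always holds with $s=1$.

**Theorem 1.** Assume (A1)–(A3) with $0<r\le\frac12$. Put $\gamma=r/(2r+s)$, and use (1.1) with $\mu=m^{-1/(2r+s)}$. There is $C=C(r,s,\kappa)$ with the following property. Let
$$\epsilon_m=C\big(\alpha_{\lceil m^{\gamma/2}\rceil}+m^{-\gamma/8}\big).$$
There is a deterministic set $X_m$ with $\rho_X(X\setminus X_m)\le\epsilon_m$ such that, for $0<\eta<1$, with confidence $1-\eta-\epsilon_m$,
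$$\int_{X_m}(f_z-f_\rho)^2d\rho_X\le C\eta^{-1}m^{-2r/(2r+s)}.$$

Thus neither the rate nor the tuning depends on the mixing coefficients.

To treat all $r$, fix a positive sequence $a_l\to0$ with $a_l=l^{-t+o(1)}$, where $0\le t<\infty$. The case $t=0$ includes logarithmic and slower decay. Let $\mathcal P$ be the class of stationary samples satisfying (A1)–(A3) and $\alpha_l\le a_l$. Let $x\sim\rho_X$ be independent of the sample. The *exponent* of an estimator $\hat f_m$ is the supremum of all $\beta$ such that
$$\sup_{\mathcal P}P\big(|\hat f_m(x)-f_\rho(x)|>m^{-\beta}\big)\to0 .$$
Put $\tau=t/(1+t)$, $\nu=\min\{(r-\frac12)_+,1\}$, and
$$\gamma=\min\Big\{\frac r{2r+s},\ \frac{1+2s\tau\nu}{2(1+s)}\Big\},\qquad \gamma_\kappa=\min\Big\{\gamma,\frac\kappa{2\kappa+s}\Big\}.\tag{1.2}$$

**Theorem 2.**

(i) For every kernel as above, (1.1) with $\mu=m^{-(1-2\gamma_\kappa)/s}$ has exponent at least $\gamma_\kappa$.

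(ii) There is one Mercer kernel for which, for all $r,s,t$, no estimator has exponent above $\gamma$. For this kernel, (1.1) has exponent at most $\gamma_\kappa$, however $\mu$ is chosen from the data.

Since $\gamma_\kappa=\gamma$ for $\kappa\ge r$, the minimax exponent is $\gamma$. Call the least $r$ beyond which an exponent is constant its *saturation index*.

**Corollary 1.** For the kernel in Theorem 2(ii), the minimax exponent has saturation index
$$r^*=\begin{cases}\frac12,&t=0,\\[2pt] \max\big\{\frac32,\frac{1+t+2st}{2(1-t)}\big\},&0<t<1,\\[2pt] \infty,&t\ge1.\end{cases}$$
Optimally tuned coefficient regularization has index $\min\{2,r^*\}$, which equals 2 if and only if $t\ge3/(5+2s)$. It has a larger exponent than Tikhonov regularization for some $r$ if and only if $t>1/(3+2s)$. For all other $t$, Tikhonov regularization attains the minimax exponent for every $r>0$.

The upper bounds rest on the following inequality, which concerns only the inputs.

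**Theorem 3.** For $0<\theta<1$ there is $C=C(\theta)$ such that the following holds for every stationary input sequence. Let $\mu>0$, $1\le q\le m$ and $N=\lfloor m/q\rfloor$. There is a deterministic set $X'$ with
$$\rho_X(X\setminus X')\le C\Big(\alpha_q+N^{\theta-1}\big(1+\mathcal N(\mu)\mathbf 1\{\mu<N^{\theta-1}\}\big)\Big)$$
such that, with confidence $1-C(\alpha_q+N^{-\theta/2})$,
$$\int_{X'}f^2d\rho_X\le32\Big(\frac1m\sum_{i=1}^mf(x_i)^2+\mu\|f\|_K^2\Big)\quad\text{for all }f\in H_K.\tag{1.3}$$

Section 4 shows that a polynomial rate free of the mixing coefficients is impossible if either (A1) or the exceptional set is dropped. It also uses Theorem 3 to improve the rate of [1] without (A1), when $t>1$, $r\le\frac12$ and the estimator is clipped.

## 2. Estimation of Approximation Error

In the analysis of (1.1) we take $\mu\le1$. Put $\|f\|_*=\|(\hat T+\mu)^{1/2}f\|_K$, so that $\|f\|_*^2$ is the bracket in (1.3). We write $\|\cdot\|_p$ for Schatten norms. Let
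$$g(u)=\frac{u^{\kappa-1}}{u^\kappa+\mu^\kappa},\qquad R(u)=1-ug(u)=\frac{\mu^\kappa}{u^\kappa+\mu^\kappa}.$$
For $0\le u\le1$ and $b\ge0$,
$$g(u)\le\frac2{u+\mu},\qquad (u+\mu)^{1/2}R(u)u^b\le C\mu^{\min\{b+1/2,\kappa\}}.\tag{2.1}$$

If $r\le\frac12$, let $\bar f$ be the projection of $f_\rho$ on the eigenspaces of $L_K$ with eigenvalue at least $\mu$. Then $\|\bar f-f_\rho\|_{\rho_X}\le\mu^r$ and $\|\bar f\|_K\le\mu^{r-1/2}$. If $r>\frac12$, let $\bar f=f_\rho=T^{r-1/2}f_0$, where $\|f_0\|_K\le1$. The next lemma follows the usual perturbation method [13].

**Lemma 1.** Put $\mathcal A=\|R(\hat T)\bar f\|_*$. If $r\le\frac12$, then $\mathcal A\le C\mu^r$. Moreover,
$$\mathcal A\le C\big(\mu^{\min\{r,\kappa\}}+\mu^{1/2}\omega^\nu\big)\tag{2.2}$$
in each of the following cases:

(a) $\frac12<r\le1$ and $T\preceq32(\hat T+\omega)$;

(b) $r>1$ and $\|T-\hat T\|_2\le\omega$.

*Proof.* The first claim is (2.1) with $b=0$.

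In case (a), $2\nu\le1$, so operator monotonicity gives $\|(\hat T+\omega)^{-\nu}T^\nu\|\le32^\nu$. Now use $(u+\omega)^\nu\le u^\nu+\omega^\nu$ and (2.1).

In case (b), put $b=r-\frac12$. For $b\le1$, operator monotonicity gives $\|T^b-\hat T^b\|\le\omega^b$. For $b>1$, expansion in the two eigenbases gives $\|T^b-\hat T^b\|_2\le b\omega$. Write $T^b=\hat T^b+(T^b-\hat T^b)$ and apply (2.1) to both terms. ∎

## 3. Estimates of Sample Errors

Put $d_i=f_\rho(x_i)-\bar f(x_i)$ and $\zeta=\frac1m\sum_i\varepsilon_iK_{x_i}$. Then
$$f_z-\bar f=-R(\hat T)\bar f+g(\hat T)\frac1m\sum_id_iK_{x_i}+g(\hat T)\zeta .$$
By (2.1),
$$\|f_z-\bar f\|_*\le\mathcal A+2\Big(\frac1m\sum_id_i^2\Big)^{1/2}+2\|(\hat T+\mu)^{-1/2}\zeta\|_K,\qquad Ed_i^2\le\mu^{2r}.\tag{3.1}$$

**Lemma 2.** Under (A1) and (A3), $E\|(\hat T+\mu)^{-1/2}\zeta\|_K^2\le3\mu^{-s}/(sm)$.

*Proof.* We use the recursion of Lai and Wei [15]. Let $W_i=\sum_{j\le i}\varepsilon_jK_{x_j}$ and $V_i=m\mu+\sum_{j\le i}K_{x_j}\otimes K_{x_j}$. Since $V_i^{-1}\preceq V_{i-1}^{-1}$, conditioning as in (A1) gives
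$$E\langle W_i,V_i^{-1}W_i\rangle\le E\langle W_{i-1},V_{i-1}^{-1}W_{i-1}\rangle+E\langle K_{x_i},V_i^{-1}K_{x_i}\rangle .$$
The last inner product is at most $\log\det(V_{i-1}^{-1}V_i)$. Summing and using concavity, we obtain
$$E\langle W_m,V_m^{-1}W_m\rangle\le\operatorname{tr}\log(I+T/\mu)=\int_\mu^\infty\mathcal N(u)\frac{du}u\le\frac3s\mu^{-s}.$$
Divide by $m$. ∎

Mixing enters only through the inequality of Dehling and Philipp [14]. If $\xi,\xi'$ are bounded vectors in a separable Hilbert space, measurable for $\Pi$ and $\Sigma$ respectively, then
$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le15\,\alpha(\Pi,\Sigma)\|\xi\|_\infty\|\xi'\|_\infty.\tag{3.2}$$

**Lemma 3.** For $1\le q\le m$,
$$E\|\hat T-T\|_2\le C\alpha_q+C\Big(\frac{1+\sum_{l<q}\alpha_l}m\Big)^{1/2}.$$

*Proof.* Split $\sum_i(K_{x_i}\otimes K_{x_i}-T)$ into consecutive block sums $S_k$ of length $q$, the last possibly shorter. Let $\mathcal G_k$ be generated by the first $k$ blocks, and put $S_k'=E(S_k\mid\mathcal G_{k-2})$.

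Applying (3.2) to $S_k$ and the direction of $S_k'$ gives $E\|S_k'\|_2\le30q\alpha_q$. The differences $S_k-S_k'$ are orthogonal within each parity class of $k$. Their second moments are at most $E\|S_k\|_2^2\le q(4+120\sum_{l<q}\alpha_l)$. Summing over the at most $2m/q$ blocks proves the claim. ∎

We now prove Theorem 3. As in [11], we recurse over scales. The recursion here rests on the fact that the excess spectra of two adjacent blocks are usually almost orthogonal. When they are not, we discard some observations.

Fix an integer $p\ge2$ and put
$$\delta=p^{-p}4^{-p^2},\qquad h=1+1/\delta,\qquad C_p=8p^{p+2}.$$

**Lemma 4.** Let $Y,Y'$ be positive operators of finite rank with $\|Y\|_p,\|Y'\|_p\le1$ and $\operatorname{tr}(Y^{p/2}Y'^{p/2})\le p^{-p}$. Then $\|Y+Y'\|_p\le e^{2/p}$.

*Proof.* The operator $Y+Y'$ has the same nonzero eigenvalues as
$$\begin{pmatrix}Y&Y^{1/2}Y'^{1/2}\\Y'^{1/2}Y^{1/2}&Y'\end{pmatrix}.$$
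The Araki–Lieb–Thirring inequality [16] gives $\|Y^{1/2}Y'^{1/2}\|_p^p\le\operatorname{tr}(Y^{p/2}Y'^{p/2})$. Separating the diagonal and off-diagonal blocks yields $\|Y+Y'\|_p\le2^{1/p}(1+1/p)\le e^{2/p}$. ∎

Call $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_n$ *$\alpha$-separated* if, for every $i$, the $\alpha$ coefficient between the first $i$ and the remaining ones is at most $\alpha$.

**Lemma 5.** Let $n=2^k\ge2$, let $b>0$, and let $\mathcal F_1,\dots,\mathcal F_n$ be $\alpha$-separated. For each dyadic interval $I\subset\{1,\dots,n\}$ and each $u>0$, suppose given a number $c_I(u)\in[0,|I|]$, nonincreasing in $u$, and a positive finite rank operator $Y_I(u)$ with $\|Y_I(u)\|_p\le u$. Both are measurable for $\bigvee_{i\in I}\mathcal F_i$. Assume:

1. $c_{\{i\}}(b)=0$ for every $i$.
2. If $I,I'$ are the halves of a dyadic interval and $\|Y_I(u)+Y_{I'}(u')\|_p\le v$, then $c_{I\cup I'}(v)\le c_I(u)+c_{I'}(u')$.
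3. The projection $P_I(u)$ on the range of $Y_I(u)$ satisfies $EP_I(u)\preceq\delta$.

Then $Ec_{\{1,\dots,n\}}(bn^{6/p})\le1+C_p\alpha n$.

*Proof.* For $j\in\mathbb Z$ put $u_j=be^{j/p}$ and $c_I[j]=c_I(u_j)$. Define
$$D_I[j]=c_I[j-p^2]-c_I[j],\qquad \xi_I[j]=D_I[j]^{1/2}\big(Y_I(u_j)/u_j\big)^{p/2}.$$
Then $\|\xi_I[j]\|_2^2\le D_I[j]$, and telescoping gives $\sum_jD_I[j]\le p^2|I|$.

For halves $I,I'$ we claim that
$$c_{I\cup I'}[j+2]\le c_I[j]+c_{I'}[j]+p^p\langle\xi_I[j],\xi_{I'}[j]\rangle.\tag{3.3}$$
The inner product is nonnegative. If $Y_I(u_j)/u_j$ and $Y_{I'}(u_j)/u_j$ satisfy the trace condition of Lemma 4, then (3.3) follows from assumption 2. Otherwise the last term is at least $\min\{D_I[j],D_{I'}[j]\}$. In that case use assumption 2 with $u_{j-p^2}$ on the half with the smaller $D$, and $u_j$ on the other. This is allowed because $u_j+u_{j-p^2}\le u_{j+2}$, and it proves (3.3).

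For a deterministic operator $\Theta$ with $\|\Theta\|_2=1$, assumption 3 gives
$$|E\langle\xi_I[j],\Theta\rangle|=|E\langle\xi_I[j],P_I(u_j)\Theta\rangle|\le(\delta\,ED_I[j])^{1/2}.$$
Hence $\langle E\xi_I[j],E\xi_{I'}[j]\rangle\le\frac\delta2(ED_I[j]+ED_{I'}[j])$.

Next apply (3.2) to the whole sequences $(\pm\xi_I[j])_j$ and $(\xi_{I'}[j])_j$, with suitable deterministic signs. This gives
$$\sum_j\big|E\langle\xi_I[j],\xi_{I'}[j]\rangle-\langle E\xi_I[j],E\xi_{I'}[j]\rangle\big|\le15\alpha p^2|I|.$$

Let $F_l[j]=n^{-1}\sum_{|I|=2^l}Ec_I[j]$ and $\chi=4^{-p^2}$. Averaging (3.3), we obtain
$$F_{l+1}[j+2]\le(1-\chi)F_l[j]+\chi F_l[j-p^2]+e_l[j],$$
where $e_l\ge0$ and $\sum_je_l[j]\le C_p\alpha$. Also $F_0[j]\le\mathbf 1\{j<0\}$. Let $B_k$ be binomial with parameters $k,\chi$. Induction on $l$ gives
$$F_k[j]\le P(2k+p^2B_k>j)+E_k[j],\qquad E_k\ge0,\quad\sum_jE_k[j]\le kC_p\alpha .$$

For $j\ge3k$ the probability is at most $2^k\chi^{k/p^2}=1/n$. Some $j\in[3k,4k)$ has $E_k[j]\le C_p\alpha$. For this $j$ we have $u_j\le be^{4k/p}\le bn^{6/p}$, and the lemma follows. ∎

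**Lemma 6.** With $n$ and $\mathcal F_i$ as in Lemma 5, let $v_i$ be $\mathcal F_i$-measurable vectors in $H_K$ with $\|v_i\|_K^2\le n^{1-6/p}$ and $E(v_i\otimes v_i)\preceq1$. There is a random set $G\subset\{1,\dots,n\}$ with
$$\sum_{i\in G}v_i\otimes v_i\preceq hn,\qquad E(n-|G|)\le1+C_p\alpha n .$$

*Proof.* Let $c_I(u)$ be the least value of $|I\setminus G|$ over the sets $G\subset I$ for which
$$Y=\Big(\sum_{i\in G}v_i\otimes v_i-|I|/\delta\Big)_+$$
satisfies $\|Y\|_p\le u$. Let $Y_I(u)$ come from the first minimizer in a fixed ordering.

Assumption 1 holds with $b=n^{1-6/p}$. Assumption 2 follows by taking the union of the two minimizers, because $A\preceq Y+Y'$ implies $\|A_+\|_p\le\|Y+Y'\|_p$ by the min–max principle. Assumption 3 follows from $P_I(u)\preceq\frac\delta{|I|}\sum_{i\in I}v_i\otimes v_i$. Now apply Lemma 5. ∎

Discarding observations can shrink the covariance drastically in some directions. We therefore need a bound relative to the covariance of the observations that remain. Duality provides it.

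**Lemma 7.** Let $x_1,\dots,x_n$ have law $\rho_X$ and generate $\alpha$-separated $\sigma$-fields, where $n=2^k\ge2$. Put $b=n^{1-6/p}$, $H=4h$, and
$$\epsilon=n^{-1}+C_p\alpha+b^{-1}\mathcal N(\mu)\mathbf 1\{b\mu<1\}.$$
There are measurable weights $w_i=w_i(x_1,\dots,x_n)\in[0,1]$ such that $A_w=\frac1n\sum_iw_iK_{x_i}\otimes K_{x_i}$ satisfies
$$A_w\preceq H(EA_w+\mu)\ \text{ a.s.},\qquad\frac1n\sum_iE(1-w_i)\le2\epsilon.$$

*Proof.* Let $Q$ range over positive trace class operators that depend measurably on $x_1,\dots,x_n$ and have bounded trace. Define
$$\Phi(w,Q)=\frac1n\sum_iE(1-w_i)+E\operatorname{tr}\big[Q\big(A_w-H(EA_w+\mu)\big)\big].$$
Write $\bar Q=EQ$, $Q(x)=\langle K_x,QK_x\rangle$ and $\bar Q(x)=\langle K_x,\bar QK_x\rangle$. Pointwise minimization gives
$$\min_w\Phi(w,Q)=\frac1n\sum_iE\min\{1,Q(x_i)-H\bar Q(x_i)\}-H\mu\operatorname{tr}\bar Q.\tag{3.4}$$

For $a,c\ge0$ and $\phi=1/(2+c)$,
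$$\min\{1,a-c\}\le2\min\{1,\phi a\}-\phi c/2.\tag{3.5}$$
Indeed, if $\phi a\ge\frac34$, the right side is at least 1. Otherwise
$$a-c=2\phi a-\frac{2\phi c(1-\phi a)}{1-\phi c}\le2\phi a-\frac{\phi c}2.$$

Fix $Q$ and put
$$\phi(x)=\frac1{2+H\bar Q(x)},\qquad D=\int\phi(x)K_x\otimes K_x\,d\rho_X+\mu,\qquad v_i=\phi(x_i)^{1/2}D^{-1/2}K_{x_i}.$$
Then $E(v_i\otimes v_i)\preceq1$, $\|v_i\|_K^2\le1/\mu$ and $E\|v_i\|_K^2\le\mathcal N(\mu)$. Replace $v_i$ by zero when $\|v_i\|_K^2>b$, apply Lemma 6, and remove the replaced indices from $G$. By Markov's inequality $E(n-|G|)\le\epsilon n$, and
$$\frac1n\sum_{i\in G}\phi(x_i)K_{x_i}\otimes K_{x_i}\preceq hD.$$
Consequently,
$$\frac1n\sum_iE\min\{1,\phi(x_i)Q(x_i)\}\le\epsilon+h\int\phi(x)\bar Q(x)\,d\rho_X+h\mu\operatorname{tr}\bar Q .$$
Together with (3.4), (3.5) and $H=4h$, this gives $\min_w\Phi(w,Q)\le2\epsilon$.

The weights form a convex, weakly compact subset of $L^2$. The function $\Phi$ is affine in each variable, weakly continuous in $w$, and norm continuous in $Q$. By the minimax theorem [17], a single $w$ satisfies $\Phi(w,Q)\le2\epsilon$ for all $Q$.

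Taking $Q=0$ gives the second claim. For the first, take $Q=a\mathbf 1_Ff\otimes f$ and let $a\to\infty$, where $F$ is any event and $f$ runs through a countable dense subset of $H_K$. ∎

*Proof of Theorem 3.* Put $p=\lceil28/\theta\rceil$, $\eta=1/(6H)$ and $k_0=\lceil2/(\delta\eta^2)\rceil$. We may assume that $N$ is large in terms of $\theta$, that $30\alpha_q\le\delta\eta^2$, and that $\mathcal N(\mu)\le N$. Otherwise $X'=\emptyset$ works after enlarging $C$, since $\mathcal N(\mu)\le1/\mu$.

Let $n$ be the largest power of 2 not exceeding $N^{1-\theta/2}$. Let $J$ be the largest power of 2 with $nk_0J\le N$. For large $N$,
$$n^{1-6/p}\ge N^{1-\theta},\qquad J\ge N^{\theta/2}/(2k_0),\qquad N^{7/p}\le\eta J.$$

Fix a residue class modulo $q$. Its first $N$ inputs are $\alpha_q$-separated. From them form $k_0J$ consecutive blocks of length $n$, and use the same weights from Lemma 7 on each block. Denote the resulting operators by $A_1,\dots,A_{k_0J}$. By stationarity their common mean is
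$$\bar A=\int\bar w(x)K_x\otimes K_x\,d\rho_X,\qquad 0\le\bar w\le1,\qquad\int(1-\bar w)\,d\rho_X\le2\epsilon .$$
The set $X'=\{\bar w\ge\frac12\}$ has complement of measure at most $4\epsilon$, as required. The same set serves every residue class.

Put $B=H(\bar A+\mu)$, $Z_i=B^{-1/2}A_iB^{-1/2}$ and $\bar Z=EZ_i$. Then $0\preceq Z_i\preceq1$ and $\|\bar Z\|_p\le N^{1/p}$. For $1\le j\le J$, let $U_j$ be the average of $\bar Z-Z_i$ over the $j$th group of $k_0$ consecutive blocks.

For a dyadic interval $I\subset\{1,\dots,J\}$, let $c_I(u)$ be the least integer $c\ge0$ for which
$$Y=\Big(\sum_{j\in I}U_j-\eta|I|-c\Big)_+$$
satisfies $\|Y\|_p\le u$, and let $Y_I(u)$ be this operator. Since $U_j\preceq\bar Z\preceq1$, we have $c_I\le|I|$, and assumption 1 of Lemma 5 holds with $b=N^{1/p}$. Assumption 2 holds as in Lemma 6. Finally, (3.2) gives, for a unit vector $f$,
$$E\langle f,P_I(u)f\rangle\le\frac{E\|\sum_{j\in I}U_jf\|_K^2}{\eta^2|I|^2}\le\frac{1/k_0+15\alpha_q}{\eta^2}\le\delta .$$

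By Lemma 5 and Markov's inequality, $\frac1J\sum_jU_j\preceq3\eta$ outside an event of probability at most $(J^{-1}+C_p\alpha_q)/\eta$. Conjugating by $B^{1/2}$ and rearranging, we obtain
$$\bar A\preceq\frac2{k_0J}\sum_iA_i+\mu\preceq\frac4N\sum_{i\text{ in the class}}K_{x_i}\otimes K_{x_i}+\mu .$$
By Markov's inequality again, this holds for at least half of the $q$ classes with confidence $1-C(\alpha_q+N^{-\theta/2})$. Averaging over those classes and using $qN\ge m/2$ gives $\bar A\preceq16\hat T+\mu$. Since $\int_{X'}f^2d\rho_X\le2\langle f,\bar Af\rangle$, (1.3) follows. ∎

## 4. The Learning Rates

*Proof of Theorems 1 and 2(i).* Write $\beta=\gamma_\kappa\in(0,\frac12)$ and $\mu=m^{-(1-2\beta)/s}$. In Theorem 1, $\beta=r/(2r+s)$. By (1.2),
$$\mu^{-s}/m=m^{-2\beta},\qquad\mu^{\min\{r,\kappa\}}\le m^{-\beta},\qquad\mu^{1/2}m^{-\tau\nu}\le m^{-\beta}.\tag{4.1}$$

Apply Theorem 3 with $q=\lceil m^{\beta/2}\rceil$ and $\theta=\beta/2$. Since $\mathcal N(\mu)\le3m^{1-2\beta}$, the exceptional measure and the failure probability are both at most $C(\alpha_q+m^{-\beta/8})$. On the event (1.3),
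$$\int_{X'}(f_z-f_\rho)^2d\rho_X\le64\|f_z-\bar f\|_*^2+2\mu^{2r}.\tag{4.2}$$
For $r\le\frac12$, Lemmas 1 and 2 and (3.1) give $E\|f_z-\bar f\|_*^2\le Cm^{-2\beta}$. Markov's inequality now proves Theorem 1.

For $r>\frac12$ it remains to bound $\mathcal A$. Fix $\epsilon>0$. We show that $\mathcal A\le Cm^{-\beta+\epsilon}$ with probability tending to one, uniformly over $\mathcal P$. If $t=0$, this follows from (2.2) with $\omega=2$ and (4.1). So let $t>0$ and $q=\lfloor m^{1-\tau}\rfloor$, which gives $a_q=m^{-\tau+o(1)}$.

If $r\le1$, apply Theorem 3 again, with this $q$, a small $\theta$, and $N^{\theta-1}$ in place of $\mu$. Since $f^2\le\|f\|_K^2$ on $X\setminus X'$, we get $T\preceq32(\hat T+m^{-\tau+\epsilon})$ with probability tending to one. Now use Lemma 1(a) and (4.1).

If $r>1$, Lemma 3 gives $E\|T-\hat T\|_2\le m^{-\min\{\tau,1/2\}+o(1)}$. Use Lemma 1(b). When $\tau>\frac12$, we need the last inequality in (4.1) with $\frac12$ in place of $\tau$. It holds because
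$$\frac r{2r+s}\le\frac{1+s\nu}{2(1+s)}\qquad(r>1).$$

In all cases, (3.1), (4.2) and Chebyshev's inequality for the test point prove Theorem 2(i). ∎

*Proof of Theorem 2(ii).* Take the compact set
$$X=\Big\{x\in\ell^2:\sum_{j\ge0}x_j^2\log_2^2(j+2)\le1\Big\},\qquad K(x,x')=\langle x,x'\rangle .$$
Then $H_K=\ell^2$, with basis $\mathbf e_j$. If $Tf=\Lambda f$ with $\Lambda>0$, the norm of $g_\rho$ in (A2) for this $f$ is $\Lambda^{1/2-r}\|f\|$.

For $0<\beta<\frac12$ put
$$d=\lceil m^{1-2\beta}\rceil,\qquad\ell=\frac1{\log_2(m+2)},\qquad v_j=\ell d^{(1-1/s)/2}\mathbf e_j\quad(1\le j\le d).$$
Let $\rho^0$ give mass $\frac12$ to $\mathbf e_0$ and mass $1/(2d)$ to each $v_j$. Its covariance has eigenvalue $\frac12$ on $\mathbf e_0$. On $\mathbf e_1,\dots,\mathbf e_d$ its eigenvalue is
$$\mu_0=\tfrac12\ell^2d^{-1/s}=m^{-(1-2\beta)/s+o(1)}.$$

**A rarely visited state.** Fix $t'>t$, and put $\tau'=t'/(1+t')$ and $q=m^{1-\tau'}$. Let $\xi_i\in\{0,1\}$ be the stationary chain that is redrawn from Bernoulli$(\omega)$ with probability $1/q$ at each step. Given the chain, draw the inputs independently: from $\rho^0$ if $\xi_i=0$, and equal to a fixed point $v$ if $\xi_i=1$.

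The joint law of $(\xi_0,\xi_l)$ is within $2\omega e^{-l/q}$ of the product law in total variation. Hence $\alpha_l\le2\omega e^{-l/q}$. We have $\inf_la_ll^{t'}>0$ and $e^{-l/q}\le C(q/l)^{t'}$. So there is $c\in(0,\frac14]$, independent of $m$, such that
$$\omega\le\omega_0:=cm^{-\tau'}\quad\Longrightarrow\quad\alpha_l\le a_l\ \text{ for all }l.$$
The sample avoids state 1 with probability at least $1-\omega(1+m/q)\ge\frac12$.

**All estimators.** Let $\gamma<\beta<\frac12$. For $\sigma\in\{\pm1\}^d$ put
$$u=d^{-1/2}\sum_j\sigma_j\mathbf e_j,\qquad\Delta=m^{-\beta}/4,\qquad A=\Delta/\sqrt{2\mu_0}.$$
We choose $f_\rho=c_0\mathbf e_0+Au$, so that $f_\rho(v_j)=\sigma_j\Delta$. The outputs are conditionally independent signs with mean $f_\rho(x_i)$.

The point $v$ will lie in the plane spanned by $\mathbf e_0$ and $u$. This plane is then invariant under $T$, and $\operatorname{tr}T^s\le2+d\mu_0^s\le3$. Since $\mathcal N(\mu)\le\mu^{-s}\operatorname{tr}T^s$, (A3) holds. We arrange (A2), for large $m$, in three cases.

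*Case 1: $\beta>r/(2r+s)$.* Take $\omega=c_0=0$. The source norm is $A\mu_0^{1/2-r}=\Delta\mu_0^{-r}/\sqrt2\to0$.

If Case 1 does not apply, then $r>\frac12$, and $\beta$ exceeds the second term defining $\gamma$. Thus $A=m^{-\psi+o(1)}$, where
$$\psi=\frac{2(1+s)\beta-1}{2s}>\tau\nu.$$
Choose $t'$ so that $\psi>\tau'\nu$.

*Case 2: $\frac12<r\le\frac32$.* Take $v=\ell u$, $\omega=\omega_0$ and $c_0=0$. The vector $u$ is an eigenvector of $T$ with eigenvalue at least $\omega_0\ell^2$. So the source norm is at most $A(\omega_0\ell^2)^{-\nu}\to0$.

*Case 3: $r>\frac32$.* Take $v=(\mathbf e_0+\ell u)/2$ and $c_0=4^{-r}$. In the basis $(\mathbf e_0,u)$,
$$T_{11}\ge\tfrac14,\qquad T_{12}=\omega\ell/4,\qquad T_{22}=o(1).$$
The top eigenvalue $\Lambda$ lies in $[\frac14,1]$. Its eigenvector is $\mathbf e_0+\vartheta u$, with $\vartheta=T_{12}/(\Lambda-T_{22})\ge\omega\ell/4$.

The slope $\vartheta$ is continuous in $\omega$, vanishes at $0$, and exceeds $A/c_0$ at $\omega_0$. Choose $\omega\le\omega_0$ with $\vartheta=A/c_0$. This choice does not depend on $\sigma$. Then $f_\rho$ is a top eigenvector, and its source norm is at most $4^{r-1/2}\cdot2c_0=1$.

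In all cases $|f_\rho|\le\frac12$ on the support, so the outputs are well defined and (A1) holds.

We finish by Assouad's argument [18]. Conditionally on avoiding state 1, the sample is independent with input law $\rho^0$. Flipping $\sigma_j$ changes its law by Kullback–Leibler divergence at most $(m/2d)\,4\Delta^2\le\frac18$. By Pinsker's inequality, for uniform $\sigma$, every estimate of $\sigma_j$ is wrong with probability at least $\frac38$. The test point is one of the $v_j$ with probability at least $\frac14$. Therefore every estimator satisfies
$$\sup_{\mathcal P}P\big(|\hat f_m(x)-f_\rho(x)|\ge m^{-\beta}/4\big)\ge\tfrac12\cdot\tfrac14\cdot\tfrac38 .$$
Letting $\beta\downarrow\gamma$ proves the first claim.

**The algorithm (1.1).** Let $\kappa/(2\kappa+s)<\beta<\beta'<\frac12$. Sample independently from $\rho^0$, with $f_\rho=c_0\mathbf e_0$ and $c_0=4^{-r}$. Let $y=c_0$ at $\mathbf e_0$, and let $y$ be a fair sign elsewhere. This sample belongs to $\mathcal P$, and $\hat T$ is diagonal.

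If $\mu\ge\mu_0$, the error at $\mathbf e_0$ is at least $c_0\mu_0^\kappa/2$, which exceeds $m^{-\beta'}$ for large $m$.

Suppose $\mu<\mu_0$. Let $n_j$ be the number of visits to $v_j$, and let $\bar y_j$ be their mean output. Whenever $n_j\ge m/(4d)$, the corresponding eigenvalue of $\hat T$ is at least $\mu_0/2$, and so
$$|f_z(v_j)|\ge|\bar y_j|/(1+2^\kappa).$$
Since $m/d\asymp m^{2\beta}$, the law of large numbers and the central limit theorem show that the event
$$n_j\ge m/(4d),\qquad|\bar y_j|>(1+2^\kappa)m^{-\beta'}$$
has probability tending to one. This event does not involve $\mu$. Hence, for every data dependent $\mu$, the test error exceeds $m^{-\beta'}$ with probability at least $\frac12-o(1)$. Letting $\beta'\downarrow\kappa/(2\kappa+s)$ completes the proof. ∎

*Proof of Corollary 1.* For $t=0$, (1.2) gives $\gamma=r'/(2r'+s)$ with $r'=\min\{r,\frac12\}$.

For $t>0$, the second term defining $\gamma$ increases strictly on $[\frac12,\frac32]$ and then equals
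$$\Gamma=\frac{1+2s\tau}{2(1+s)}.$$
We have $\Gamma<\frac12$ exactly when $t<1$. In that case $r/(2r+s)=\Gamma$ at $r=(1+t+2st)/(2(1-t))$. This gives $r^*$. Finally,
$$\Gamma\ge\frac2{4+s}\iff t\ge\frac3{5+2s},\qquad\Gamma>\frac1{2+s}\iff t>\frac1{3+2s}.$$
The remaining claims follow by comparing $\gamma_1$, $\gamma_2$ and $\gamma$. ∎

**Remark 1 (both restrictions are needed).** Use the chain above with $\omega=\omega_0$.

First let $x_i=\xi_i\mathbf e_0$ and $y_i=f_\rho(x_i)$, where $f_\rho=\pm\omega^{(r-1/2)_+}\mathbf e_0$. Conditions (A1)–(A3) hold, but the sign is unobserved with probability at least $\frac12$. So, for one of the signs, any estimator has full $L^2_{\rho_X}$ error at least $\omega^{\max\{r,1/2\}}$ with probability at least $\frac14$.

Next let $x_i=\mathbf e_0$ and $y_i=\pm\xi_i$, which violates (A1). The whole sample still has mixing coefficients at most $a_l$. The same argument gives an error of at least $\omega$ at the test point.

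When $t=0$, the number $\tau'$ can be arbitrarily small, so neither problem admits a polynomial rate.

**Remark 2 (the model of [1]).** Drop (A1). Assume instead that $|y|\le1$ and that the sequence $(z_i)$ has mixing coefficients $O(l^{-t})$ with $t>1$. Assume (A2) with $r\le\frac12$, and take $\mu=m^{-1/(2r+1)}$.

By (3.2), $E\|\zeta\|_K^2\le C/m$. So (3.1) gives $E\|f_z-\bar f\|_*^2\le C\mu^{2r}$. Apply Theorem 3 with $q=\lfloor m\mu^{1/(1-\theta)}/2\rfloor$, choosing $\theta$ so small that $t(2r-\theta/(1-\theta))\ge2r$. Then $N^{\theta-1}\le\mu$, and the exceptional measure is $O(\mu^{2r})$.

By (4.2), the estimator clipped to $[-1,1]$ therefore has full $L^2_{\rho_X}$ error $O_P(m^{-r/(2r+1)})$. For $r<\frac12$ this is polynomially smaller than the bound $m^{-r/2}\log m$ given in [1] for the unclipped estimator.

## References

[1] L. Luo, X. Chang. "Consistency analysis of regularization of coefficient based on weak correlation sampling," International Journal of Science and Research.

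[2] A. Caponnetto, E. De Vito. "Optimal rates for the regularized least-squares algorithm," Found. Comput. Math., 7, pp. 331–368, 2007.

[3] Z.C. Guo, L. Shi. "Optimal rates for coefficient-based regularized regression," Appl. Comput. Harmon. Anal., 47, pp. 662–701, 2019.

[4] Q. Wu, D.X. Zhou. "Learning with sample dependent hypothesis spaces," Comput. Math. Appl., 56, pp. 2896–2907, 2008.

[5] H.W. Sun, Q. Wu. "Regularized least square regression with dependent samples," Adv. Comput. Math., 32, pp. 175–189, 2010.

[6] Z. Sun, S.B. Lin. "Distributed learning with dependent samples," arXiv:2002.03757.

[7] I. Steinwart, D. Hush, C. Scovel. "Learning from dependent observations," J. Multivariate Anal., 100, pp. 175–194, 2009.

[8] I. Ziemann, S. Tu. "Learning with little mixing," arXiv:2206.08269.

[9] I. Ziemann, S. Tu, G.J. Pappas, N. Matni. "Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss," arXiv:2402.05928.

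[10] N. Deb, D. Mukherjee. "Trade-off between dependence and complexity for nonparametric learning: an empirical process approach," arXiv:2401.08978.

[11] M. Banna, F. Merlevède, P. Youssef. "Bernstein type inequality for a class of dependent random matrices," arXiv:1504.05834.

[12] Y. Li, H. Zhang, Q. Lin. "On the saturation effect of kernel ridge regression," ICLR, 2023.

[13] F. Bauer, S. Pereverzev, L. Rosasco. "On regularization algorithms in learning theory," J. Complexity, 23, pp. 52–72, 2007.

[14] H. Dehling, W. Philipp. "Almost sure invariance principles for weakly dependent vector-valued random variables," Ann. Probab., 10, pp. 689–701, 1982.

[15] T.L. Lai, C.Z. Wei. "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," Ann. Statist., 10, pp. 154–166, 1982.

[16] H. Araki. "On an inequality of Lieb and Thirring," Lett. Math. Phys., 19, pp. 167–170, 1990.

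[17] M. Sion. "On general minimax theorems," Pacific J. Math., 8, pp. 171–176, 1958.

[18] A.B. Tsybakov. *Introduction to Nonparametric Estimation*, Springer, 2009.
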